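# A SHORT CONVERGENCE PROOF FOR A REGULARIZED INTERIOR POINT METHOD FOR SEMIDEFINITE PROGRAMMING WITH FREE VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Liu, Gao and Wang states that their inexact regularized interior point method drives the complementarity gap to zero, provided that the matrix iterates stay bounded and the parameters satisfy three uniform inequalities. We give a short self-contained proof, in which the search direction is bounded by one orthogonal projection and one inner product. The proof also shows that the gap decreases Q-linearly. As in the original proof, centrality is measured by the smallest eigenvalue and the steps are required not to be too short.

AMS Mathematics Subject Classification: 90C22, 90C51.
*Key words and phrases*: semidefinite programming, free variables, regularization, inexact Newton direction, linear convergence.

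## 1. Introduction

A semidefinite program (SDP) with free variables has the form

$$
\min\ C\bullet X+g^\top z\qquad \text{s.t.}\quad \mathcal AX+Gz=b,\quad X\succeq0. \tag{1}
$$

Here $\mathcal AX=(A_i\bullet X)_{i=1}^m$, the matrices $C,A_1,\dots,A_m$ are symmetric of order $n$, the $A_i$ are linearly independent, $G\in\mathbb R^{m\times p}$, and $z\in\mathbb R^p$ is unrestricted.

Kojima, Megiddo and Mizuno [6] proved global convergence of an infeasible interior point method for linear programming. Zhang [11] analyzed infeasible methods for SDP, and Bellavia and Pieraccini [2] extended the method of [6] to SDP with inexact directions. Free variables can be split or eliminated [5], or handled by the regularization of Mészáros [8], for which Anjos and Burer [1] gave an updating strategy and a convergence analysis. Other regularized methods for SDP appear in [4, 10].

Liu, Gao and Wang [7] combined this regularization with the method of [2]. Their Theorem 3.1 asserts that $X_k\bullet S_k\to0$ when $X_k$ and $S_k$ are bounded and the parameters are suitably chosen. Theirs is the only proof of it that we know. It imports eight results from [2] and three from [11], estimates several Kronecker product matrices and the inverse of a Schur complement, and ends with an argument by contradiction. It also uses, in [7, (27)], a bound on $X_k+\Delta X_k$, although this matrix need not be an iterate. The related analysis for linear programming in [3] argues by contradiction too, using a uniform bound on the inverse of the Newton matrix.

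In this paper we prove the theorem without any of these estimates and without quoting any result. The key point is that the residuals, the errors of the linear solver and the regularization term are all of the order of the gap. The direction is therefore that close to a fixed subspace on which its primal and dual parts are orthogonal, and a single inner product bounds it. The multiplier step and the free-variable step never have to be estimated. The bound stays uniform as the gap tends to zero, so the proof is direct and gives a Q-linear rate, which is not obtained in [7]. The rate depends on the data and on the bound for the iterates, so it is not a polynomial complexity result. Remark 3.1 explains how we read the centrality condition and the step rule of [7].

The tools are classical. The expansion along the direction in Lemma 3.1 follows [6, 11, 2], and its eigenvalue comparison is that of [11, Lemma 4.2]. Restoring orthogonality by a correction and then taking a scaled inner product is a standard device in the analysis of infeasible methods [11, 12]. Residuals are measured by their least-norm preimages in [9, 10]. Linear rates for other inexact SDP methods, under other error conditions, follow from [10, 12]. Our contribution is the short argument that these tools give for the method of [7].

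We close this section with notation. We write $A\bullet B=\operatorname{tr}(A^\top B)$ and $\operatorname{sym}B=(B+B^\top)/2$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector and the Frobenius norm of a matrix. The space of symmetric $n\times n$ matrices is $\mathcal S^n$, and $\mathcal A^*y=\sum_i y_iA_i$.

## 2. Search Direction

The dual of (1) is

$$
\max\ b^\top y\qquad\text{s.t.}\quad \mathcal A^*y+S=C,\quad G^\top y=g,\quad S\succeq0 .
$$

For $w=(X,z,y,S)\in\mathcal S^n\times\mathbb R^p\times\mathbb R^m\times\mathcal S^n$, define the linear map $T=(T_2,T_3,T_4)$ by

$$
T_2w=\mathcal AX+Gz,\qquad T_3w=\mathcal A^*y+S,\qquad T_4w=G^\top y .
$$

The residuals are $r_2=b-T_2w$, $r_3=C-T_3w$ and $r_4=g-T_4w$, indexed to match the constants of [7]. Put $\mu=\mu(w)=X\bullet S/n$. Given $\gamma_1\in(0,1)$ and $\gamma_2,\gamma_3,\gamma_4>0$, the neighborhood $\mathcal N$ consists of all $w$ with

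$$
X,S\succ0,\qquad \lambda_{\min}(XS)\ge\gamma_1\mu,\qquad \gamma_j\|r_j\|\le n\mu\quad(j=2,3,4). \tag{2}
$$

Fix $w\in\mathcal N$, and set

$$
\mathcal H(B)=\operatorname{sym}(S^{1/2}BS^{-1/2}),\qquad V=\mathcal H(XS)=S^{1/2}XS^{1/2}.
$$

Since $V$ is similar to $XS$, we have $V\succeq\gamma_1\mu I$ and $\operatorname{tr}V=n\mu$.

For parameters $\sigma,\eta_1,\eta_2\in(0,1)$ and $\delta>0$, the direction $\Delta w=(\Delta X,\Delta z,\Delta y,\Delta S)$ satisfies

$$
\begin{gathered}
T_2\Delta w=r_2+\bar r_p,\qquad T_3\Delta w=r_3,\qquad T_4\Delta w-\delta\Delta z=r_4+\bar r_d,\\
\|\bar r_p\|\le\eta_1n\mu,\qquad \|\bar r_d\|\le\eta_2n\mu,
\end{gathered}\tag{3}
$$

together with the centering equation

$$
\mathcal H(\Delta X\,S+X\Delta S)=\sigma\mu I-V. \tag{4}
$$

These are the equations (13)–(15) of [7], written before $\Delta X$ and $\Delta S$ are eliminated. The direction is accepted if

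$$
\delta\|\Delta z\|\le\frac{\sigma}{2\gamma_4}\,n\mu . \tag{5}
$$

For fixed $\beta\in(0,1)$ and $\theta>0$, the parameters are required to satisfy

$$
\beta-\sigma\ge\theta,\qquad \sigma-\gamma_2\eta_1\ge\theta,\qquad \frac\sigma2-\gamma_4\eta_2\ge\theta . \tag{6}
$$

These are the hypotheses of [7, Theorem 3.1], with $\theta=\min\{\theta_1,\theta_2,\theta_3\}$. They imply $\sigma\ge\theta$, so the further hypothesis there that $\sigma_k$ stays away from zero is redundant.

We treat the regularization as one more error. With $e_2=\bar r_p$, $e_3=0$ and $e_4=\bar r_d+\delta\Delta z$, conditions (3), (5) and (6) give

$$
T_j\Delta w=r_j+e_j,\qquad \gamma_j\|e_j\|\le(\sigma-\theta)n\mu\qquad(j=2,3,4). \tag{7}
$$

The convergence proof uses no property of the direction other than (4) and (7).

A step $\alpha\in(0,1]$ is called *admissible* if

$$
w+\alpha\Delta w\in\mathcal N\qquad\text{and}\qquad \mu(w+\alpha\Delta w)\le\bigl(1-\alpha(1-\beta)\bigr)\mu . \tag{8}
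$$

The next lemma shows that an accepted direction can be found, which is asserted in [7, Remark 3.1]. It is not needed for the convergence theorem. Its hypothesis on $g$ holds whenever the dual problem is feasible or $G$ has full column rank.

**Lemma 2.1.** *Let $w\in\mathcal N$, let (6) hold, and suppose $g\in\operatorname{range}G^\top$. Then (3)–(4) is solvable for every $\delta>0$. For all sufficiently small $\delta$, every solution satisfies (5).*

*Proof.* Equation (4) says that $\Delta X=\sigma\mu S^{-1}-X-\operatorname{sym}(X\Delta S\,S^{-1})$. Substituting this and $\Delta S=r_3-\mathcal A^*\Delta y$ into the first equation of (3) gives $M\Delta y+G\Delta z=f+\bar r_p$. Here $f$ does not depend on $\delta$, and $M\succ0$ is the Gram matrix of the matrices $X^{1/2}A_iS^{-1/2}$. With $L=G^\top M^{-1}G\succeq0$, the third equation becomes

$$
(L+\delta I)\Delta z=G^\top M^{-1}(f+\bar r_p)-r_4-\bar r_d ,
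$$

which is solvable. Since $r_4\in\operatorname{range}G^\top=\operatorname{range}L$, the right side equals $Lu-\bar r_d$, with $\|u\|\le c$ for a constant $c$ independent of $\delta$ and of the errors allowed in (3). Both $(L+\delta I)^{-1}L$ and $\delta(L+\delta I)^{-1}$ have operator norm at most one. Hence $\delta\|\Delta z\|\le c\delta+\eta_2n\mu$, and $\eta_2<\sigma/(2\gamma_4)$ by (6). □

## 3. Algorithm and Convergence

Write $D=\mathcal H(\Delta X\Delta S)$. A subscript $k$ refers to the $k$-th iteration, and a quotient with zero denominator is read as $+\infty$.

**Algorithm 3.1**

**Initial Step.** Choose $w_0$ with $X_0,S_0\succ0$, and constants $\gamma_1,\dots,\gamma_4$ for which $w_0\in\mathcal N$. Choose $\beta\in(0,1)$, $\theta,\tau,\delta_0>0$ and $\varepsilon\ge0$.

**Iterative Step.** Stop if $X_k\bullet S_k\le\varepsilon$. Otherwise choose $\sigma_k,\eta_{1k},\eta_{2k}$ satisfying (6), and solve (3)–(4). While (5) fails, replace $\delta_k$ by $\sigma_kn\mu_k/(4\gamma_4\|\Delta z_k\|)$ and solve again. Then take an admissible step $\alpha_k$ with

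$$
\alpha_k\ge\tau\min\{1,\ \mu_k/\|D_k\|\}. \tag{9}
$$

Set $w_{k+1}=w_k+\alpha_k\Delta w_k$, choose any $\delta_{k+1}>0$, and repeat.

Each failure of (5) at least halves $\delta_k$, so the inner loop is finite under the hypothesis of Lemma 2.1.

**Remark 3.1.** The constants in [7, (11)] and the formula for $\delta_{k+1}$ in [7] are particular choices in this algorithm. In two places we follow the proof in [7] rather than its printed algorithm.

(i) The centrality condition [7, (9)] is printed with the spectral radius, and in that form it holds for all $X,S\succ0$. The smallest eigenvalue is meant: it defines $\gamma_1$ in [7, (11)], and the proof of [7, Proposition 3.2] uses $\lambda_{\max}/\lambda_{\min}\le n/\gamma_1$.

(ii) The printed algorithm allows any admissible step, and with that freedom the theorem is false. Indeed, all sufficiently small steps are admissible by Lemma 3.1 below, so the whole sequence could be kept arbitrarily close to $w_0$. Inequality (29) of [7] tacitly takes $\alpha_k\ge\hat\alpha_k$, with $\hat\alpha_k$ given by [7, (18)]. Remarks 3.2 and 3.3 show that all such steps are covered here.

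We first show that admissibility is controlled by the single matrix $D$. Put $\xi=\theta(1-\gamma_1)/2$.

**Lemma 3.1.** *Let $w\in\mathcal N$, and let (4), (6) and (7) hold. Then every $\alpha\in(0,1]$ with $\alpha\|D\|\le\xi\mu$ is admissible.*

*Proof.* Denote quantities at $w+\alpha\Delta w$ by $X(\alpha)$, $\mu(\alpha)$ and so on, keeping $\mathcal H$ as defined at $w$. By (4),

$$
\mathcal H\bigl(X(\alpha)S(\alpha)\bigr)=(1-\alpha)V+\alpha\sigma\mu I+\alpha^2D ,
$$

and the eigenvalues of $\alpha^2D$ have modulus at most $\alpha\xi\mu$. Since $\mathcal H$ preserves traces,

$$
\bigl(1-\alpha+\alpha(\sigma-\xi)\bigr)\mu\le\mu(\alpha)\le\bigl(1-\alpha+\alpha(\sigma+\xi)\bigr)\mu .
$$

As $\xi\le\theta\le\beta-\sigma$, the upper bound gives the decrease in (8). By (7), $r_j(\alpha)=(1-\alpha)r_j-\alpha e_j$, so the lower bound gives

$$
\gamma_j\|r_j(\alpha)\|\le\bigl(1-\alpha+\alpha(\sigma-\theta)\bigr)n\mu\le n\mu(\alpha).
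$$

Next, $2\xi\le\sigma(1-\gamma_1)$ implies $\sigma-\xi\ge\gamma_1(\sigma+\xi)$. Therefore

$$
\mathcal H\bigl(X(\alpha)S(\alpha)\bigr)\succeq\bigl((1-\alpha)\gamma_1+\alpha(\sigma-\xi)\bigr)\mu I\succeq\gamma_1\mu(\alpha)I\succ0 .
$$

If $Bx=\lambda x$ for a real unit vector $x$, then $\lambda=x^\top(\operatorname{sym}B)x$. Taking $B=S^{1/2}X(\alpha)S(\alpha)S^{-1/2}$, we see that every real eigenvalue of $X(\alpha)S(\alpha)$ is at least $\gamma_1\mu(\alpha)>0$. The same holds for all smaller steps, so neither factor becomes singular on $[0,\alpha]$. By continuity $X(\alpha),S(\alpha)\succ0$. Their product thus has only real eigenvalues, and (2) holds at the new point. □

**Remark 3.2.** By Lemma 3.1, rule (9) can always be met when $\tau\le\xi$. Backtracking from $1$ by a factor $t\in(0,1)$ meets it with $\tau=t\xi$. The step length of [7, (18)] is

$$
\hat\alpha=\min\Bigl\{1,\ \frac{1-\gamma_1}{1+\gamma_1}\cdot\frac{\sigma\mu}{\|D\|},\ \frac{\nu\,n\mu}{|\Delta X\bullet\Delta S|}\Bigr\},
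$$

where $\nu\ge\theta$ is the least of the three left sides in (6). We have multiplied the first two entries of $\kappa$ in that formula, as is done in the last display of [7]. Since $|\Delta X\bullet\Delta S|=|\operatorname{tr}D|\le n\|D\|$, every step $\alpha\ge\hat\alpha$ satisfies (9) with $\tau=\xi$.

It remains to bound $D$. For this we use the norm bound of [7, Assumption 3.1].

**Assumption 3.1.** There is a constant $c_1$ with $\|X_k\|\le c_1$ and $\|S_k\|\le c_1$ for all $k$.

**Proposition 3.1.** *There is a constant $K>0$, depending only on $\mathcal A$, $G$, $c_1$ and $\gamma_1,\dots,\gamma_4$, with the following property. If $w\in\mathcal N$, $\|X\|,\|S\|\le c_1$, and (4), (6) and (7) hold, then $\|D\|\le K\mu$.*

*Proof.* Constants in $O(\cdot)$ depend only on the quantities listed. We have $V=O(\mu)$ and $S^{1/2}=O(1)$. The inequality $V\succeq\gamma_1\mu I$ is equivalent to $\gamma_1\mu S^{-1}\preceq X$, so $S^{-1/2}=O(\mu^{-1/2})$.

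Let $(U,u,v,W)$ be the orthogonal projection of $\Delta w$ onto $\ker T$. By (2) and (7), $T\Delta w=O(\mu)$. The fixed linear map $T$ is injective on $(\ker T)^\perp$, so

$$
P:=\Delta X-U=O(\mu),\qquad Q:=\Delta S-W=O(\mu).
$$

The three equations defining $\ker T$ give

$$
U\bullet W=-v^\top\mathcal AU=v^\top Gu=0 .
$$

Now scale the primal and dual matrices in opposite ways:

$$
\tilde U=S^{1/2}US^{1/2},\quad \tilde P=S^{1/2}PS^{1/2},\quad \tilde W=S^{-1/2}WS^{-1/2},\quad \tilde Q=S^{-1/2}QS^{-1/2}.
$$

Then $\tilde U\bullet\tilde W=0$, $\tilde P=O(\mu)$ and $\tilde Q=O(1)$. Equation (4) becomes

$$
\tilde U+\operatorname{sym}(V\tilde W)=R,\qquad R:=\sigma\mu I-V-\tilde P-\operatorname{sym}(V\tilde Q)=O(\mu). \tag{10}
$$

Taking the inner product with $\tilde W$ yields

$$
\gamma_1\mu\|\tilde W\|^2\le\operatorname{tr}(\tilde WV\tilde W)=R\bullet\tilde W\le\|R\|\,\|\tilde W\| .
$$

Hence $\tilde W=O(1)$, and then $\tilde U=O(\mu)$ by (10). Finally,

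$$
D=\operatorname{sym}\bigl((\tilde U+\tilde P)(\tilde W+\tilde Q)\bigr)=O(\mu).\qquad\square
$$

We can now prove the theorem of [7], with a rate.

**Theorem 3.1.** *Let $\{w_k\}$ be generated by Algorithm 3.1 with $\varepsilon=0$, so that the parameters satisfy (6) and the steps satisfy (8) and (9). If Assumption 3.1 holds, then there is $q\in(0,1)$ such that*

$$
X_{k+1}\bullet S_{k+1}\le q\,X_k\bullet S_k\qquad\text{for all }k .
$$

*In particular $X_k\bullet S_k\to0$, and the three residuals are $O(q^k)$.*

*Proof.* Proposition 3.1 and (9) give $\alpha_k\ge\bar\alpha:=\tau\min\{1,1/K\}$ for all $k$. By (8), the inequality holds with $q=1-\bar\alpha(1-\beta)$. The bound on the residuals follows from (2). □

**Remark 3.3.** As printed, [7, (18)] has a comma in place of the product in Remark 3.2. A step at least as long as that version of $\hat\alpha_k$ satisfies $\alpha_k\ge\xi\min\{1,\mu_k,\mu_k/\|D_k\|\}$. The conclusion $X_k\bullet S_k\to0$ of [7] holds under this weaker rule as well. Indeed, Proposition 3.1 gives $\alpha_k\ge\xi\min\{1,\mu_k,1/K\}$, so by (8) the limit $\bar\mu$ of the decreasing sequence $\mu_k$ satisfies

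$$
\bar\mu\le\bigl(1-\xi(1-\beta)\min\{1,\bar\mu,1/K\}\bigr)\bar\mu .
$$

This forces $\bar\mu=0$.
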